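# A sharp validity condition for the generalized Wendland covariance model on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $d\ge2$, the generalized Wendland model with smoothness $\kappa>-1/2$ and shape $\mu$ is a valid covariance in $\mathbb R^d$ exactly when $\mu\ge(d+1)/2+\kappa$. We prove that this inequality also makes the model strictly positive definite on the sphere $\mathbb S^d$ with the great-circle distance, for every support radius up to $\pi$. For each radius smaller than $\pi$, the inequality is necessary as well. Sufficiency was known for odd $d$ and for $\kappa=0$. The remaining cases, which include the rough and the differentiable models on $\mathbb S^2$, do not follow from Euclidean validity alone, because the general transfer from $\mathbb R^d$ to $\mathbb S^d$ fails when $d$ is even.

**Keywords and phrases:** Compact support, Gegenbauer coefficients, great-circle distance, positive definite functions.

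## 1. Introduction

The generalized Wendland ($\mathcal{GW}$) correlation model [10, 24] combines two useful features. Its compact support produces sparse covariance matrices, and a real parameter $\kappa$ governs the smoothness of the associated Gaussian random field. After rescaling, it converges to the Matérn model as its shape parameter $\mu$ grows [4].

Bevilacqua, Emery and Faouzi [5, Theorem 1] enlarged the range of the smoothness parameter from $\kappa\ge0$ to $\kappa>-1/2$. For $d\ge2$, the model is valid in $\mathbb R^d$ if and only if

$$\mu\ge\lambda:=\frac{d+1}{2}+\kappa. \tag{1.1}$$

For $d=1$ and $\kappa<0$, the necessity claim of [5] was withdrawn in [3]. That case is not considered here.

For data collected over the globe, the natural metric is the great-circle distance. Using it is a different problem from restricting a model in $\mathbb R^{d+1}$ to $\mathbb S^d$, which leads to the chordal distance [13]. Gneiting [11] showed that a correlation function valid in $\mathbb R^3$ and supported in $[0,\pi]$ stays valid on $\mathbb S^3$ with the great-circle distance. Nie and Ma [17] extended this transfer theorem to all odd dimensions; see also [7, 16].

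For even $d$, the transfer theorem can be applied in dimension $d+1$, which gives the sufficient condition $\mu\ge\lambda+1/2$. It cannot be applied in dimension $d$, where Ge [9] and Huang and Zhang [12] have constructed counterexamples. For $\kappa=0$, the $\mathcal{GW}$ model is a truncated power, and the sufficiency of (1.1) was conjectured by Beatson, zu Castell and Xu [2]. Xu [22] proved it for odd $d$, Feng and Ge [7] for $d=2$ with a restriction on the support, and Lu [16] for all $d\ge2$. Lu's theorem is the closest earlier result. To our knowledge, the sufficiency of (1.1) has not been established for even $d$ and $\kappa\ne0$.

This paper shows that (1.1) is sufficient on $\mathbb S^d$ for all $d\ge2$, all $\kappa>-1/2$ and all support radii up to $\pi$. It is also necessary when the radius is smaller than $\pi$.

Section 2 recalls the validity criterion on spheres. Section 3 presents the model and the main theorem, and Section 4 concludes. The proofs are in the Appendix.

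## 2. Isotropic correlation models on the sphere

Throughout, $d\ge2$ and $\rho=(d-1)/2$. Let $\Psi_d$ be the class of continuous functions $\phi:[0,\pi]\to\mathbb R$ with $\phi(0)=1$ for which the kernel $\phi(\arccos\langle \boldsymbol s,\boldsymbol s'\rangle)$ is positive semidefinite on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Let $\Psi_d^+$ be the subclass whose correlation matrices at distinct points are nonsingular.

With $C_n^\rho$ the Gegenbauer polynomial of degree $n$, put

$$b_n=\int_0^\pi\phi(\theta)\,C_n^\rho(\cos\theta)\sin^{2\rho}\theta\,\mathrm d\theta,\qquad n=0,1,\dots \tag{2.1}$$

A continuous $\phi$ with $\phi(0)=1$ belongs to $\Psi_d$ if and only if all the $b_n$ are nonnegative. In that case it is a countable convex combination of the functions $C_n^\rho(\cos\theta)/C_n^\rho(1)$ [18]. If all the $b_n$ are positive, then $\phi\in\Psi_d^+$ [23].

## 3. The generalized Wendland correlation model and its extension to the sphere

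### 3.1. The model in Euclidean space

Let $\kappa>-1/2$, $\mu>\max(0,-\kappa)$ and $\beta>0$. The model vanishes for $x\ge\beta$. For $0\le x<\beta$, it is

$$\mathcal{GW}_{\kappa,\mu,\beta}(x)=\frac1{\mathrm B(2\kappa+1,\mu)}\int_{x/\beta}^1\Big(u^2-\frac{x^2}{\beta^2}\Big)^{\kappa}(1-u)^{\mu-1}\,\mathrm du, \tag{3.1}$$

where $\mathrm B$ is the beta function. We write $\propto$ for equality up to a positive factor. Integration by parts and analytic continuation in $\kappa$ show that (3.1) agrees with the definition in [5]:

$$\mathcal{GW}_{\kappa,\mu,1}(x)\propto(1-x^2)^{\kappa+\mu}\,{}_2F_1\Big(\frac\mu2,\frac{\mu+1}2;\kappa+\mu+1;1-x^2\Big). \tag{3.2}$$

The Fourier transform of the model in $\mathbb R^d$ is [3, 5]

$$\widehat{\mathcal{GW}}_{\kappa,\mu,\beta}(z)\propto{}_1F_2\Big(\lambda;\lambda+\frac\mu2,\lambda+\frac{\mu+1}2;-\frac{\beta^2z^2}4\Big). \tag{3.3}$$

This formula also holds on the line, with $\lambda$ replaced by $\kappa+1$.

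### 3.2. Extension of the validity conditions

**Theorem 1.** *Let $d\ge2$, $\kappa>-1/2$ and $\mu>\max(0,-\kappa)$.*

1. *If $\mu\ge(d+1)/2+\kappa$, then $\mathcal{GW}_{\kappa,\mu,\beta}\in\Psi_d^+$ for every $\beta\in(0,\pi]$, and all its coefficients (2.1) are positive.*
2. *If $\mathcal{GW}_{\kappa,\mu,\beta}\in\Psi_d$ for some $\beta\in(0,\pi)$, then $\mu\ge(d+1)/2+\kappa$.*

Part 1 contains the Euclidean sufficiency statement of [5] for $d\ge2$. To recover it, scale a finite subset of $\mathbb R^d$ by $\beta$, send it to $\mathbb S^d$ by the exponential map, and let $\beta\to0$. Part 2 cannot include $\beta=\pi$, since $\mathcal{GW}_{0,1,\pi}(\theta)=1-\theta/\pi$ is valid on every sphere.

In the reparameterization of [4], the support radius is the Matérn scale multiplied by $\{\Gamma(\mu+2\kappa+1)/\Gamma(\mu)\}^{1/(2\kappa+1)}$. A smaller admissible $\mu$ therefore gives sparser matrices at the same scale, as Table 1 illustrates.

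**Table 1.** *Lower bounds for $\mu$ on $\mathbb S^2$. The ratio of the support radius to the Matérn scale is in parentheses.*

| $\kappa$ | Transfer from $\mathbb R^3$ [11] | Theorem 1 |
|---|---|---|
| $-0.25$ | 1.75 (1.52) | 1.25 (1.03) |
| $1$ | 3 (3.91) | 2.5 (3.40) |
| $2$ | 4 (5.83) | 3.5 (5.31) |

## 4. Conclusions

For $d\ge2$ and support radii below $\pi$, the $\mathcal{GW}$ model has the same admissible parameters on $\mathbb S^d$ as in $\mathbb R^d$, over the whole range $\kappa>-1/2$. In particular, the rough models of [5] can be used on the globe under their planar condition. The exact condition for $\beta\ge\pi$ is not determined here.

## Appendix A

Section A.1 describes the Euclidean spectral density, and Section A.2 expresses $b_n$ in terms of it. For even $d\ge4$, the coefficient is an integral of that density against a weight with a small negative part (Section A.3). For $d=2$, we use a contour integral for high degrees and downward induction for the others (Section A.4).

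### A.1. Monotonicity properties of the spectral density

Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$, $\nu>0$. We use the bounds of Rayleigh [21, §15.51] and Lorch [15]:

$$j_\nu^2>4(\nu+1)\sqrt{\nu+2},\qquad j_\nu^2>(\nu+1)(\nu+5). \tag{A.1}$$

For $A,B>0$ and $\nu=A+B$, define

$$F_{A,B}(x)={}_1F_2\big(\nu+\tfrac12;\nu+1+A,\nu+1+B;-x^2\big),\qquad x\ge0.$$

The positivity of this function is known, as is the method of representing it through squares of Bessel functions [6, 8]. We need the following refinements.

**Lemma 1.** *The function $F=F_{A,B}$ has the following properties.*

*(a) It is positive, it is $O(x^{-2\nu-1})$ at infinity, and it is strictly decreasing on $[0,j_\nu]$.*

*(b) If $A=B$ and $\nu\ge2$, it is strictly decreasing on $[0,3\nu^2/2]$.*

*(c) If $|A-B|\le1/2$ and $\nu\ge3/2$, then $F(x')\le\frac72F(x)$ whenever $x\le x'$.*

*Proof.* Put $\omega(x)=\Gamma(\nu+1)(2/x)^\nu J_\nu(x)$. Then $\omega''+(2\nu+1)\omega'/x+\omega=0$ and $\omega^2={}_1F_2(\nu+\frac12;\nu+1,2\nu+1;-x^2)$ [21, §5.4].

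By Gauss's summation theorem, the ratio of the coefficients of $x^{2l}$ in $F$ and in $\omega^2$ is a fixed positive multiple of

$${}_2F_1(A,B;l+2\nu+1;1)=1+\int_0^1t^{l+2\nu}K(t)\,\mathrm dt,$$

where

$$K(t)=\sum_{k\ge0}\gamma_k\frac{(\nu)_k}{k!}(1-t)^k,\qquad \gamma_k=\frac{(A)_{k+1}(B)_{k+1}}{(k+1)!\,(\nu)_k}.$$

Consequently,

$$F\propto\omega^2+M[K],\qquad M[L](x):=\int_0^1t^{2\nu}L(t)\,\omega^2(x\sqrt t)\,\mathrm dt. \tag{A.2}$$

The differential equation gives the classical identities

$$M[1]=\frac{\omega^2+\omega'^2}{2\nu+1},\qquad T:=M[t^{-\nu}]=\omega^2+\omega'^2+\frac{2\nu}x\omega\omega',\qquad xT'=2\omega^2-(2\nu+2)T.$$

We have $M[1]'=-2\omega'^2/x\le0$ and $M[\mathbf 1_{(0,\tau)}](x)=\tau^{2\nu+1}M[1](x\sqrt\tau)$. Hence $M[L]$ is nonnegative and nonincreasing whenever $L$ is.

Next, $\gamma_0=AB$ and

$$\frac{\gamma_{k+1}}{\gamma_k}=1+\frac{(A-1)(B-1)}{(k+2)(k+\nu)}.$$

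Thus $\gamma_k$ is bounded and $K(t)=O(t^{-\nu})$. Since $\omega^2=O(x^{-2\nu-1})$ and $\omega^2$ decreases strictly on $[0,j_\nu]$, part (a) follows from (A.2).

In cases (b) and (c), we have $(A-1)(B-1)\ge-1/16$ and $\sum_k\{(k+2)(k+\nu)\}^{-1}\le1$. Therefore $\gamma_k\ge\gamma:=\frac{15}{16}AB$, and $K-\gamma t^{-\nu}$ is nonnegative and nonincreasing. So is $M[K]-\gamma T$.

For (b), since $F$ is analytic and nonconstant, it suffices to show that $(\omega^2+\gamma T)'\le0$. This is clear where $\omega\omega'\le0$. Elsewhere, with $s=\sqrt{\nu(\nu+1)}$,

$$-(\omega^2+\gamma T)'=-2\omega\omega'+\frac{2\gamma}x\Big\{\nu\omega^2+(\nu+1)\omega'^2+\frac{2s^2}x\omega\omega'\Big\}\ge2\omega\omega'\Big\{\frac{2\gamma}x\Big(s+\frac{s^2}x\Big)-1\Big\}.$$

For $x\le3\nu^2/2$ and $\nu\ge2$,

$$\frac{2\gamma}x\Big(s+\frac{s^2}x\Big)\ge\frac5{16}\Big(s+\frac23+\frac2{3\nu}\Big)\ge\frac5{16}(\sqrt6+1)>1.$$

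For (c), the function $G=\omega^2\mathbf 1_{[0,j_\nu]}+M[K]$ is nonincreasing. Also $T\ge(1-\nu^2/x^2)\omega^2$ and $\gamma\ge\frac{15}{64}(\nu^2-\frac14)$. For $x>j_\nu$, (A.1) gives

$$\omega^2\le\frac{64(\nu+1)(\nu+5)}{15(6\nu+5)(\nu^2-1/4)}\,M[K]\le\frac{52}{21}M[K],$$

because the fraction decreases in $\nu$ on $[3/2,\infty)$. Hence $G\le\omega^2+M[K]\le\frac72G$, which proves (c). ∎

### A.2. The coefficients in terms of the spectral density

In Sections A.2 to A.4, $\phi=\mathcal{GW}_{\kappa,\lambda,\beta}$ with $0<\beta\le\pi$. The goal is to show that $b_n>0$ for all $n$. Note that $\lambda>1$.

The substitution $t=u^2-x^2/\beta^2$ in (3.1) shows that $\phi$ is nonincreasing. It is also nonnegative and nonconstant. Hence $b_0>0$, and pairing $\theta$ with $\pi-\theta$ gives $b_1>0$. From now on, $n\ge2$.

Define

$$H(y)=\int_0^\pi\phi(\theta)\cos(\theta\sqrt y)\,\mathrm d\theta,\qquad h(y)=F_{\lambda/2,(\lambda-1)/2}(\beta\sqrt y/2).$$

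By (3.3), $h(z^2)$ is proportional to the spectral density of $\phi$ in $\mathbb R^d$. By Lemma 1(a), $h$ is positive and is $O(y^{-\lambda})$, with $\lambda>\rho$. Integrating out $d-1$ frequency coordinates gives

$$H(y)\propto\int_y^\infty(y'-y)^{\rho-1}h(y')\,\mathrm dy'. \tag{A.3}$$

By [19, (4.9.22)], for $0<\theta<\pi$,

$$\sin^{2\rho-1}\theta\;C_n^\rho(\cos\theta)\propto\sum_{j\ge0}\alpha_j\sin(n+2j+1)\theta,\qquad \alpha_j=\frac{(1-\rho)_j(n+1)_j}{j!\,(n+\rho+1)_j}.$$

The series terminates when $\rho$ is an integer. Multiplying by $2\phi(\theta)\sin\theta$ and integrating, we obtain

$$b_n\propto\mathcal L_{\rho,n}[H],\qquad \mathcal L_{\rho,n}[f]:=\sum_{j\ge0}c_j^{\rho,n}f\big((n+2j)^2\big), \tag{A.4}$$

where, with $\alpha_{-1}=0$,

$$c_j^{\rho,n}=\alpha_j-\alpha_{j-1}=\frac{(-\rho)_j(n)_j}{j!\,(n+\rho+1)_j}\,\frac{n+2j}n.$$

For $\rho>0$, these numbers are $O(j^{-2\rho-1})$ and sum to zero. For $j\ge1$, they satisfy

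$$j(n+j)\,c_j^{\rho+1,n}=-\frac{(\rho+1)(n+1)(n+2)}{n+\rho+2}\,c_{j-1}^{\rho,n+2}.$$

Let $f$ be bounded with a bounded continuous derivative. Subtracting $f(n^2)$ from $f$ in (A.4) gives

$$\mathcal L_{\rho+1,n}[f]\propto\int_0^1\mathcal L_{\rho,n+2}\big[y\mapsto-f'\big((1-\xi)n^2+\xi y\big)\big]\,\mathrm d\xi.$$

After $k\le\rho$ such steps, $b_n$ is an integral, against a nonzero positive measure, of the quantities

$$\mathcal L_{\rho-k,n+2k}\big[y\mapsto(-1)^kH^{(k)}(\sigma+\xi y)\big],\qquad \sigma\ge0,\quad0<\xi\le1. \tag{A.5}$$

If $d$ is odd, take $k=\rho$. Then $\mathcal L_{0,n+2k}$ is a point evaluation, and $(-1)^kH^{(k)}\propto h>0$ by (A.3). Thus $b_n>0$, in agreement with [16, 17].

### A.3. Even dimensions $d\ge4$

**Lemma 2.** *Let $n\ge2$ and $z_0=n+3.6$. There is a positive multiple $w$ of the function $z\sum_jc_j^{3/2,n}\{z^2-(n+2j)^2\}_+^{1/2}$ such that*

$$\int_0^\infty w=1,\qquad w\ge0\ \text{ on }[0,z_0],\qquad\int_{z_0}^\infty|w|<0.39 .$$

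*Proof.* On $[0,z_0]$, only the terms $j=0,1$ occur, with $c_0=1$ and $c_1=-\frac32\frac{n+2}{n+2.5}$. For $n+2<z\le z_0$,

$$\frac{z^2-n^2}{z^2-(n+2)^2}\ge\frac94\,\frac{n+1.8}{n+2.8}>c_1^2,$$

since $(n+1.8)(n+2.5)^2-(n+2.8)(n+2)^2=(n+1)/20$. This proves the claim on the sign.

For the tail we use the Abel–Plana method. We have $c_j^{3/2,n}\propto r(n+2j)$, where

$$r(m)=\frac{m\prod_{l=1}^{n-1}(m-n+2l)}{\prod_{l=0}^{n+3}(m-n-3+2l)}=\frac m{32}\,\frac{\Gamma(\frac{m-n-3}2)\,\Gamma(\frac{m+n}2)}{\Gamma(\frac{m-n+2}2)\,\Gamma(\frac{m+n+5}2)}.$$

This rational function is even, and $r(m)\sim m^{-4}$ at infinity. It vanishes at the points of $n+2\mathbb Z$ in $(-n,n)$. Its poles are simple and lie in $(n+1+2\mathbb Z)\cap[-n-3,n+3]$. For $a\in\{1/2,3/2\}$, put

$$S_a(z)=\sum_{j\ge0}r(n+2j)\{z^2-(n+2j)^2\}_+^a,\qquad w(z)=\frac{12}\pi zS_{1/2}(z).$$

Fix a noninteger $z>n+3$, and let $f(m)=r(m)(z^2-m^2)^a$, with the principal branch. Integrate $f(m)\frac\pi2\cot\frac{\pi(m-n)}2$ around a rectangle that is symmetric about the real axis and has vertical sides $\operatorname{Re}m=\pm z$. The zeros of the cotangent cancel the poles of $r$, so the residues sum to $2S_a(z)$.

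Let $\mathcal C$ be the upper half of the contour, from $z$ to $-z$, and let $q=e^{i\pi(m-n)}$. The cotangent equals $-i(1+q)/(1-q)$, so conjugation symmetry gives

$$S_a(z)=-\frac14\operatorname{Re}\int_{\mathcal C}f\,\mathrm dm-\frac12\operatorname{Re}\int_{\mathcal C}f\,\frac q{1-q}\,\mathrm dm. \tag{A.6}$$

In the first integral, deform $\mathcal C$ into a large semicircle and two real segments outside $(-z,z)$. On the segments, $f$ is purely imaginary. On the semicircle, $f=O(|m|^{-3})$ if $a=1/2$, and $f\sim i/m$ if $a=3/2$. The first term of (A.6) is therefore $0$ or $\pi/4$, respectively.

For the second integral, write $r(m)(z+m)^a$ as

$$\frac m{m-n-3}\prod_{l=1}^{n-1}\frac{m-n+2l}{m-n-3+2l}\cdot\frac{(z+m)^a}{(m+n-3)(m+n-1)(m+n+1)(m+n+3)}.$$

If $u\ge v>0$, then $|u+it|/|v+it|\le u/v$. Hence the modulus of this product on the line $m=z+it$ is largest at $t=0$, and $|f(\pm z+it)|\le r(z)(2zt)^a$ for $t>0$. Letting the height of the rectangle grow, we bound the second term of (A.6) in modulus by

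$$r(z)(2z)^a\int_0^\infty\frac{t^a}{e^{\pi t}-1}\,\mathrm dt.$$

With $a=3/2$, this gives $\int_0^zw=\frac4\pi S_{3/2}(z)\to1$. With $a=1/2$, it gives

$$|w(z)|\le\frac{6\sqrt2}{\pi^2}\Big(\sum_{l\ge1}l^{-3/2}\Big)z^{3/2}r(z)<2.25\,z^{3/2}r(z).$$

Now apply twice the inequality $\Gamma(x+\frac12)/\Gamma(x+1)<(x+\frac14)^{-1/2}$, valid for $x>0$ [14]. It yields

$$r(z)<\frac{z}{\{z^2-(n+1)^2\}\{z^2-(n+3)^2\}\sqrt{z^2-(n-1/2)^2}}.$$

Hence, for $z=n+t$ with $t\ge3.6$,

$$z^{3/2}r(z)<\frac{(n+t)^2}{(2n+t+1)(2n+t+3)}\cdot\frac1{(t-1)(t-3)\sqrt{t+1/2}}.$$

The first factor is less than $1$. It increases in $t$ and decreases in $n$, so it is less than $0.53$ for $t\le8.5$. The integral of the second factor over $(\tau,\infty)$ equals

$$\int_{\sqrt{\tau+1/2}}^\infty\Big(\frac1{v^2-7/2}-\frac1{v^2-3/2}\Big)\mathrm dv.$$

This elementary integral is less than $0.292$ for $\tau=3.6$, and less than $0.037$ for $\tau=8.5$. Therefore

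$$\int_{z_0}^\infty|w|<2.25\,(0.53\times0.292+0.47\times0.037)<0.39.\qquad∎$$

Let $d\ge4$ be even, and take $k=\rho-3/2$. By (A.3), each quantity (A.5) is a positive multiple of $\int_0^\infty wf$. Here $w$ is the weight of Lemma 2 for the degree $n+2k$, and $f(z)=h(\sigma+\xi z^2)$.

Let $f_0>0$ be the minimum of $f$ on $[0,z_0]$. Since $\lambda>2$, Lemma 1(c) gives $0<f\le\frac72f_0$ on $[z_0,\infty)$. Consequently,

$$\int_0^\infty wf=f_0+\int_0^\infty w\,(f-f_0)\ge f_0\Big(1-\frac52\times0.39\Big)>0.$$

Thus $b_n>0$.

### A.4. Dimension two

Let $d=2$ and $\varepsilon=\kappa+1/2>0$, so that $\lambda=\varepsilon+1$. Write $c_j=c_j^{1/2,n}$ and $m_j=n+2j$. With $\mathcal K_0$ the modified Bessel function of the second kind, define

$$Q(\zeta)=\sum_{j\ge0}c_j\,\mathcal K_0(m_j\zeta),\qquad\operatorname{Re}\zeta\ge0,\quad\zeta\ne0.$$

This function is continuous, and it is holomorphic for $\operatorname{Re}\zeta>0$. It grows at most logarithmically at $0$ and is $O(e^{-n\operatorname{Re}\zeta})$ for $|\zeta|\ge1$.

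**Lemma 3.** *If $p>0$ and $|y|\le\pi$, then $|Q(p+iy)|\le Q(p)$.*

*Proof.* For $\eta>0$, Euler's integral with the variable $e^{\eta-u}$ gives

$$\sum_jc_je^{-m_j\eta}=e^{-n\eta}(1-e^{-2\eta})\,{}_2F_1\big(\tfrac12,n+1;n+\tfrac32;e^{-2\eta}\big)\propto\sinh\eta\int_\eta^\infty\frac{e^{-(n+1/2)u}\,\mathrm du}{\sqrt{\cosh u-\cosh\eta}}.$$

Combine this with $\mathcal K_0(m\zeta)=\int_\zeta^\infty e^{-m\eta}(\eta^2-\zeta^2)^{-1/2}\mathrm d\eta$, and set $u=\zeta+s$. For $\zeta>0$, we obtain

$$Q(\zeta)\propto\int_0^\infty\!\!\int_0^1e^{-(n+1/2)(\zeta+s)}\,D(\eta,\zeta)^{1/2}\,\frac{\mathrm dt\,\mathrm ds}{\sqrt{t(1-t)}}, \tag{A.7}$$

where $\cosh\eta=(1-t)\cosh\zeta+t\cosh(\zeta+s)$ and

$$D(\eta,\zeta)=\frac{\cosh\eta-\cosh\zeta}{\eta^2-\zeta^2}=\frac12\,\frac{\sinh\frac{\eta+\zeta}2}{\frac{\eta+\zeta}2}\,\frac{\sinh\frac{\eta-\zeta}2}{\frac{\eta-\zeta}2}.$$

The function $\cosh$ maps $\Omega=\{\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|<\pi\}$ conformally onto $\mathbb C\setminus(-\infty,1]$. For $\zeta\in\Omega$, the points $\cosh\zeta$ and $\cosh(\zeta+s)$ both lie in the upper half-plane, in the lower half-plane, or in $(1,\infty)$. Thus $\eta$ extends to a holomorphic function of $\zeta\in\Omega$ with values in $\Omega$. Since $D$ has no zero on $\Omega\times\Omega$, the integrand of (A.7) also extends holomorphically.

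Let $\zeta=p+iy\in\Omega$, and let $\eta_0$ be the value of $\eta$ at the real point $p$, for the same $s$ and $t$. The identity

$$2\cosh(\operatorname{Re}\eta)=|\cosh\eta+1|+|\cosh\eta-1|$$

shows that $\cosh(\operatorname{Re}\eta)$ is a convex function of $\cosh\eta$. Hence

$$\cosh(\operatorname{Re}\eta)\le(1-t)\cosh p+t\cosh(p+s)=\cosh\eta_0.$$

Since $\sinh v/v=\frac12\int_{-1}^1e^{v\tau}\mathrm d\tau$, we have $|D(\eta,\zeta)|\le D(\operatorname{Re}\eta,p)$. Moreover, $D(\cdot,p)$ is a power series with nonnegative coefficients, so $D(\operatorname{Re}\eta,p)\le D(\eta_0,p)$.

The integrand at $\zeta$ is therefore dominated by the integrand at $p$. This extends (A.7) to $\Omega$ and proves the inequality there. The case $|y|=\pi$ follows by continuity. ∎

Define $x_\varepsilon=j_\varepsilon$ if $\varepsilon\le2$, and $x_\varepsilon=3\varepsilon^2/2$ if $\varepsilon>2$.

**Lemma 4.** *If $n\ge2$ and $n\beta\ge x_\varepsilon$, then $b_n>0$.*

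*Proof. Step 1: a contour integral.* Let

$$g(v)=v\int_v^1(u^2-v^2)^{\varepsilon-1}(1-u)^\varepsilon\,\mathrm du=v(1-v)^{2\varepsilon}\int_0^1\xi^\varepsilon(1-\xi)^{\varepsilon-1}\{1-\xi+(1+\xi)v\}^{\varepsilon-1}\mathrm d\xi. \tag{A.8}$$

Fubini's theorem and (3.1) give $\phi(\beta x)\propto\int_x^1g(v)(v^2-x^2)^{-1/2}\mathrm dv$. It follows that $H(m^2)\propto\int_0^1g(v)J_0(m\beta v)\,\mathrm dv$. Since $\frac\pi2J_0(x)=\operatorname{Im}\mathcal K_0(-ix)$, formula (A.4) becomes

$$b_n\propto\operatorname{Im}\int_0^1g(v)\,Q(-i\beta v)\,\mathrm dv.$$

By (A.8), $g$ is holomorphic in the half-strip $0<\operatorname{Re}v<1$, $\operatorname{Im}v>0$. On the closure it is continuous and of polynomial growth. Move the path to the two vertical sides and apply Lemma 3, which is allowed because $\beta\le\pi$. Then $b_n$ is at least a positive multiple of

$$\int_0^\infty\big\{\operatorname{Re}g(ip)-|g(1+ip)|\big\}\,Q(\beta p)\,\mathrm dp. \tag{A.9}$$

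Integration by parts in $\mathcal K_0(mp)=\int_m^\infty e^{-zp}(z^2-m^2)^{-1/2}\mathrm dz$ gives

$$Q(p)=\int_n^\infty U(z)(1+zp)e^{-zp}\,\frac{\mathrm dz}{z^2},\qquad U(z)=\sum_jc_j(z^2-m_j^2)_+^{1/2}.$$

Here $U(z)>0$ for $z>n$, by summation by parts, because all the $\alpha_j$ are positive when $\rho=1/2$.

Put $I=\int_0^1(1-\xi^2)^{\varepsilon-1}\mathrm d\xi=2^{2\varepsilon-1}\mathrm B(\varepsilon+1,\varepsilon)$. Let $\mathbb E_x$ denote expectation under the density proportional to $p^{2\varepsilon}(1+xp)e^{-xp}$ on $p>0$. To prove that (A.9) is positive, it suffices to find $\psi\ge0$ such that

$$\operatorname{Re}g(ip)-|g(1+ip)|\ge Ip^{2\varepsilon}\{1-\psi(p)\},\qquad \mathbb E_x\psi<1\quad\text{for all }x\ge x_\varepsilon. \tag{A.10}$$

*Step 2: the two sides.* At $v=ip$, take the first integral in (A.8) along the path $ip\to0\to1$. The segment $[0,1]$ makes a purely imaginary contribution to $g$. Hence

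$$\operatorname{Re}g(ip)=p^{2\varepsilon}\int_0^1(1-\xi^2)^{\varepsilon-1}\operatorname{Re}(1+ip\xi)^\varepsilon\,\mathrm d\xi.$$

If $\varepsilon\le1$, then $\operatorname{Re}(1+it)^\varepsilon$ is nondecreasing in $t\ge0$, so it is at least $1$. If $\varepsilon>1$, apply Taylor's formula with a second-order remainder. The mean of $\xi^2$ under the weight $(1-\xi^2)^{\varepsilon-1}$ is $1/(2\varepsilon+1)$. In both cases,

$$\operatorname{Re}g(ip)\ge Ip^{2\varepsilon}\Big\{1-\frac{\varepsilon(\varepsilon-1)_+}{2(2\varepsilon+1)}\,p^2(1+p^2)^{(\varepsilon/2-1)_+}\Big\}. \tag{A.11}$$

The second integral in (A.8) gives

$$|g(1+ip)|\le2^{-\varepsilon}Ip^{2\varepsilon}\;\mathbb E\big[(1+p^2)^{1/2}(1+\tau^2p^2)^{(\varepsilon-1)/2}\big], \tag{A.12}$$

where $\tau=(1+\xi)/2$ and $\xi$ has the beta distribution with parameters $(\varepsilon+1,\varepsilon)$. In particular, $\mathbb E\tau^2=(9\varepsilon+8)/(16\varepsilon+8)$.

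*Step 3: the case $\varepsilon\le2$.* The bracket in (A.12) is at most $1+\frac12\{1+(\varepsilon-1)\tau^2\}p^2$. This follows from the weighted arithmetic–geometric mean inequality; when $\varepsilon<1$, first use $1+p^2\le(1+\tau^2p^2)\{1+(1-\tau^2)p^2\}$. We may therefore take

$$\psi(p)=2^{-\varepsilon}+\frac{\varepsilon}{2(2\varepsilon+1)}\Big\{(\varepsilon-1)_++2^{-\varepsilon}\,\frac{9\varepsilon+15}8\Big\}p^2.$$

Since $\mathbb E_xp^2=(2\varepsilon+1)(2\varepsilon+4)/x^2$, the inequality $\mathbb E_x\psi<1$ is equivalent to

$$x^2>R:=\frac{\varepsilon(\varepsilon+2)}{2^\varepsilon-1}\Big\{2^\varepsilon(\varepsilon-1)_++\frac{9\varepsilon+15}8\Big\}.$$

From $2^\varepsilon-1\ge\varepsilon2^{\varepsilon/2}\log2$, we get

$$\frac R{\sqrt{\varepsilon+2}}\le\frac{\sqrt{\varepsilon+2}}{\log2}\Big\{2^{\varepsilon/2}(\varepsilon-1)_++2^{-\varepsilon/2}\,\frac{9\varepsilon+15}8\Big\}.$$

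For $\varepsilon\le1$, the right side is less than $2.3\varepsilon+3.83$, because $\varepsilon+2\le2^{\varepsilon+1}$. For $1\le\varepsilon\le2$, it is less than $2(2\varepsilon+0.13)/\log2$, because the maximum of $2^{-\varepsilon/2}(9\varepsilon+15)/8$ is less than $2.13$. Both bounds are less than $4(\varepsilon+1)$ on their intervals. By (A.1), $R<j_\varepsilon^2$, which proves (A.10).

*Step 4: the case $\varepsilon>2$.* Using $\tau\le1$ and $1+p^2\le e^p$ in (A.11) and (A.12), we may take

$$\psi(p)=e^{(\varepsilon/2-1)p}\big(2^{-\varepsilon}+\varepsilon p^2/4\big).$$

The distribution defining $\mathbb E_x$ is a mixture of gamma distributions with rate $x$ and shapes $2\varepsilon+1$ and $2\varepsilon+2$. As $\psi$ is increasing, the larger shape gives an upper bound. With $x'=x-\varepsilon/2+1$,

$$\mathbb E_x\psi\le\Big(\frac x{x'}\Big)^{2\varepsilon+2}\Big\{2^{-\varepsilon}+\frac{\varepsilon(2\varepsilon+2)(2\varepsilon+3)}{4x'^2}\Big\}.$$

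For $x\ge3\varepsilon^2/2$, we have $x'\ge23\varepsilon^2/16$. Put $u=2/\varepsilon\in(0,1)$. The first factor is at most

$$\exp\{(\varepsilon+1)(\varepsilon-2)/x'\}\le\exp\{\tfrac{24}{23}(1-u)\}.$$

Since $(2\varepsilon+2)(2\varepsilon+3)\le10.5\,\varepsilon^2$, the second factor is at most $2^{-\varepsilon}+0.64u$. Finally, $1-u\le(\varepsilon-2)/2$ and $ue^{1-u}\le1$. Therefore

$$\mathbb E_x\psi\le2^{-\varepsilon}e^{12(\varepsilon-2)/23}+0.64\,e^{1/23}<0.25+0.67<1.\qquad∎$$

The remaining degrees are handled through a sign property of connection coefficients, of the type studied in [1].

**Lemma 5.** *Let $n\ge2$ and $n\beta<x_\varepsilon$. If $b_l>0$ for all $l>n$, then $b_n>0$.*

*Proof.* Formula (3.3) on the line gives

$$H(y)\propto{}_1F_2\Big(\varepsilon+\frac12;\frac{3\varepsilon+2}2,\frac{3\varepsilon+3}2;-\frac{\beta^2y}4\Big)\propto\int_0^1\frac{t^{3\varepsilon/2}}{\sqrt{1-t}}\,F_{\varepsilon/2,\varepsilon/2}\Big(\frac{\beta\sqrt{ty}}2\Big)\mathrm dt.$$

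We have $\beta(n+2)/2\le n\beta<x_\varepsilon$. Parts (a) and (b) of Lemma 1 then imply $H(n^2)>H((n+2)^2)$.

The Legendre polynomials satisfy $C_l^{1/2}(\cos\theta)=\sum_{j=0}^la_ja_{l-j}\cos(l-2j)\theta$, with $a_j=(1/2)_j/j!$ [19, §4.9]. Set $a_{-1}=0$. Parseval's identity for $\phi(\theta)$ and $2\sin(n+1)\theta$ in $L^2(\sin\theta\,\mathrm d\theta)$ reads

$$H(n^2)-H\big((n+2)^2\big)=\pi\sum_{j\ge0}\big(n+2j+\tfrac12\big)\big(a_ja_{n+j}-a_{j-1}a_{n+j+1}\big)\,b_{n+2j}.$$

The coefficient of $b_n$ is positive. All the other coefficients are negative, because $a_j/a_{j-1}=1-1/(2j)$ increases with $j$. Since the left side is positive, $b_n>0$. ∎

Lemma 4 covers all but finitely many degrees. Downward induction with Lemma 5 gives $b_n>0$ for every $n\ge2$.

### A.5. Proof of Theorem 1

*Part 1.* Sections A.2 to A.4 prove the claim for $\mu=\lambda$. For $\mu>\lambda$, formula (3.1) and the beta integral give

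$$\mathcal{GW}_{\kappa,\mu,\beta}\propto\int_0^\beta(\beta-t)^{\mu-\lambda-1}\,t^{2\kappa+\lambda}\,\mathcal{GW}_{\kappa,\lambda,t}\,\mathrm dt.$$

All the coefficients (2.1) are therefore positive, and the model belongs to $\Psi_d^+$.

*Part 2.* The argument follows the principle of Ziegel [25] and Trübner and Ziegel [20] that members of $\Psi_d$ are smoother inside $(0,\pi)$ than at the origin.

Suppose that $\phi=\mathcal{GW}_{\kappa,\mu,\beta}\in\Psi_d$ with $\beta<\pi$. Write $\phi=\sum_np_nR_n$, where $p_n\ge0$, $\sum_np_n=1$ and $R_n(\theta)=C_n^\rho(\cos\theta)/C_n^\rho(1)$.

The cosine coefficients of $R_n$ are nonnegative [19, §4.9]. Thus $R_n$ is the characteristic function of an integer-valued random variable $Y_n$ with

$$|Y_n|\le n,\qquad\mathbb EY_n^2=-R_n''(0)=n(n+d-1)/d\ge n^2/d.$$

In particular, $|Y_n|\ge n/\sqrt{2d}$ with probability at least $1/(2d)$. Let $Y$ be the mixture of the $Y_n$ with weights $p_n$. Its characteristic function on $[-\pi,\pi]$ is $\phi(|\theta|)$.

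By (3.2) and the connection formula for ${}_2F_1$ at $1$, near the origin $\phi(|\theta|)$ is an analytic function plus a term of order $O(|\theta|^{2\kappa+1}\log(1/|\theta|))$. Fix an integer $k>\kappa+1/2$. The central difference of order $2k$ at the origin gives

$$\mathbb E\sin^{2k}(\delta Y/2)=O\big(\delta^{2\kappa+1}\log(1/\delta)\big),\qquad\delta\downarrow0.$$

Let $0<s<2\kappa+1$, with $s+\rho$ not an integer. Integrating against $\delta^{-s-1}$ over $(0,1)$ shows that $\mathbb E|Y|^s<\infty$. Hence $\sum_np_nn^s<\infty$.

On compact subintervals of $(0,\pi)$, we have $R_n^{(l)}=O(n^{l-\rho})$ for each $l$ [19, (4.7.14) and §7.33]. By interpolation, the Hölder norm of $R_n$ of order $s+\rho$ is $O(n^s)$ there. Thus $\phi$ is of class $C^{s+\rho}$ near $\beta$.

Since $\phi$ vanishes to the right of $\beta$, it follows that $\phi(\theta)=O((\beta-\theta)^{s+\rho})$ as $\theta\uparrow\beta$. By (3.2), $\phi(\theta)$ has exact order $(\beta-\theta)^{\kappa+\mu}$, so $\kappa+\mu\ge s+\rho$. Letting $s\uparrow2\kappa+1$ gives $\mu\ge\kappa+1+\rho=\lambda$. ∎
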